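# Boosting Every Contrast at Once: The Minimax Price of Loewner-Optimal Estimation with Synthetic Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses simulated by a language model can reduce the variance of a randomized experiment through a mean-zero correction. One correction is known to minimize the asymptotic covariance in the Loewner order, that is, for all contrasts at once. It is an unknown conditional expectation, however, and the families searched in practice may have no Loewner-minimal member. We determine what Loewner optimality costs in a finite sample. Given $n$ real units, a bounded $d$-dimensional score and any $M$ candidate corrections, we construct an unbiased estimating equation whose normalized covariance lies below that of every candidate, up to a remainder of order

$$\frac{\log M+\min(d,\sqrt n)}{n}.$$

No candidate has to be accurate. A matching lower bound over all estimators shows that this rate is sharp, with no logarithmic gap. Two candidates already force the second term.

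## 1 Introduction

An A/B test usually tracks many quantities: several metrics, several arms, or the coefficients of a choice model. Its readers care about different linear combinations of them. The analyst also has many ways to simulate users, since each language model, prompt and calibration map gives a different prediction. The prediction that helps most with clicks may be useless for revenue.

Shankar and Fiterau [2024] add to the empirical loss a mean-zero term built from an auxiliary function $h$ of the simulated responses. Their main result, Proposition 2 of that paper, identifies an $h^*$ whose asymptotic covariance is below that of every other $h$ in the Loewner order. Ji et al. [2025] prove the same statement and attain the bound when $h^*$ is estimated consistently.

Shankar and Fiterau note that their neural network may be unable to represent $h^*$, so they minimize a trace or a chosen variance. This gives up the Loewner guarantee. The selected function can lose to another member of the same family by a constant, however large the sample.

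**Contribution.** We restore the Loewner guarantee for an arbitrary finite family, at finite sample sizes and at the optimal price.

- Proposition 2 gives one estimating equation that competes in every direction with every candidate and its matrix multiples. If the family contains $h^*$, this is a finite-sample, data-driven form of the theorem of Shankar and Fiterau.
- Proposition 3 shows that no estimator, biased or not, has a remainder of smaller order.

One prespecified contrast costs $\log M/n$. Covering all contrasts adds $\min(d/n,n^{-1/2})$, and this cost does not multiply $\log M$.

## 2 Preliminaries

### 2.1 Notation

Write $W=(X,\hat Y)$ for the covariates and all simulated responses of a unit. We observe $n$ i.i.d. real units $(W_i,Y_i)$ and, independently, $N\ge1$ i.i.d. synthetic units $\tilde W_l$ distributed as $W$. Put $r=n/N$ and $\gamma=1/(1+r)$.

The target $\theta^*\in\mathbb R^d$ minimizes $\mathbb E\,l_\theta(X,Y)$ for a convex loss. The score $S=\nabla l_{\theta^*}(X,Y)$ has mean zero and finite variance, and $H=\mathbb E\nabla^2l_{\theta^*}$. In *mean estimation*, $l_\theta=|Y-\theta|^2/2$, so $S=\theta^*-Y$ and $H=I$. This includes vectors of treatment effects: take $Y$ to be the outcome vector times the signed inverse assignment probability.

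We write $|\cdot|$ for the Euclidean norm, $u^{\otimes2}=uu^\top$, and $\preceq$ for the Loewner order. The closed unit ball is $\mathbb B$, and $\Pi_\rho$ is projection onto $\rho\mathbb B$. The triple $(W',Y',S')$ is an independent copy of $(W,Y,S)$. Constants denoted by $C$ or hidden in $O(\cdot)$ are absolute.

### 2.2 Prediction Powered Inference

For a function $g$ of $W$ with values in $\mathbb R^d$, the auxiliary function $h=\gamma\,\theta^\top g$ gives the estimator

$$\operatorname*{argmin}_\theta\ \frac1n\sum_i l_\theta(X_i,Y_i)-\gamma\,\theta^\top\Big(\frac1n\sum_i g(W_i)-\frac1N\sum_l g(\tilde W_l)\Big).$$

The gradient of this objective at $\theta^*$ has covariance $\Omega(g)/n$, where

$$\Omega(g)=\operatorname{Var}(S-\gamma g)+r\gamma^2\operatorname{Var}(g)=(1-\gamma)\operatorname{Var}(S)+\gamma\operatorname{Var}(S-g).\tag{1}$$

Under the usual regularity conditions the estimator has asymptotic covariance $H^{-1}\Omega(g)H^{-1}$. The theorem of Shankar and Fiterau says that $g^*=\mathbb E[S\mid W]$ satisfies $\Omega(g^*)\preceq\Omega(g)$ for all $g$.

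We are instead given fixed candidates $g_1,\dots,g_M$, with $M\ge2$, that need have no relation to $g^*$. The rate of interest is

$$\psi_n=\min\Big\{1,\ \frac{\log M+\min(d,\sqrt n)}{n}\Big\}.$$

## 3 Our Method

We first reduce the covariance problem to regression on pairs of units. We then give a learner for that regression and state its optimality.

### 3.1 Extending PPI

Split the real units into three folds of sizes $n_1,n_2,n_3$, as equal as possible and indexed modulo 3. Let $k(i)$ be the fold of unit $i$. From fold $k-1$ alone, fit a kernel $p_k$ with values in $\mathbb R^d$ such that $p_k(w,w')=-p_k(w',w)$. Define

$$\hat c=\frac{\gamma}{nN}\sum_{i,l}p_{k(i)}(W_i,\tilde W_l),\qquad \hat\theta=\operatorname*{argmin}_\theta\ \frac1n\sum_i l_\theta(X_i,Y_i)-\theta^\top\hat c.\tag{2}$$

The kernel $g(w)-g(w')$ recovers Section 2.2. The objective is convex, and its gradient at $\theta^*$ is $G_n=\frac1n\sum_iS_i-\hat c$.

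**Proposition 1.** *Let $n\ge3$ and let the kernels be square integrable. Put*

$$\mathcal R_k=\tfrac12\,\mathbb E\big(S-S'-p_k(W,W')\big)^{\otimes2},\qquad \mathcal R=\sum_k\frac{n_k}{n}\mathcal R_k,$$

*where the expectation covers the training data and two fresh units. Then $\mathbb EG_n=0$ and*

$$n\operatorname{Var}(G_n)\preceq(1-\gamma)\operatorname{Var}(S)+\gamma\mathcal R+\frac{4\gamma}{n-2}\big(\operatorname{Var}(S)+\mathcal R\big).$$

*Proof.* Let $u_k(w)=\mathbb E_{W'}p_k(w,W')$, which has mean zero by antisymmetry. Write $p_k(w,w')=u_k(w)-u_k(w')+q_k(w,w')$. Then $q_k$ integrates to zero in each argument, so

$$\mathcal R_k=\mathbb E(S-u_k)^{\otimes2}+\tfrac12\mathbb E q_k^{\otimes2}.\tag{3}$$

With $\bar u=\sum_k\frac{n_k}nu_k$ and $\bar q=\frac1n\sum_iq_{k(i)}(W_i,\cdot)$,

$$G_n=\frac1n\sum_i\big(S_i-\gamma u_{k(i)}(W_i)\big)+\frac\gamma N\sum_l(\bar u-\bar q)(\tilde W_l).$$

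Given the real units, the terms of the second sum are i.i.d. with mean zero. In the first sum, the terms of fold $k+1$ are i.i.d. with mean zero given the other two folds, and those two folds determine the terms of fold $k$. All terms of the first sum are therefore centered and uncorrelated. The same argument applies to the terms of $\bar q(w')$. Thus $\mathbb EG_n=0$ and

$$n\operatorname{Var}(G_n)=\sum_k\frac{n_k}n\mathbb E(S-\gamma u_k)^{\otimes2}+r\gamma^2\,\mathbb E(\bar u-\bar q)^{\otimes2},\qquad n\,\mathbb E\bar q^{\otimes2}=\sum_k\frac{n_k}n\mathbb Eq_k^{\otimes2}.$$

Now use

$$(\bar u-\bar q)^{\otimes2}\preceq\Big(1+\frac2{n-2}\Big)\bar u^{\otimes2}+\frac n2\bar q^{\otimes2},\qquad \bar u^{\otimes2}\preceq\sum_k\frac{n_k}nu_k^{\otimes2},\qquad r\gamma^2\le\gamma.$$

By (1) and (3), these give the first two terms of the claim, plus $\frac{2\gamma}{n-2}\sum_k\frac{n_k}n\mathbb Eu_k^{\otimes2}$. Finally, $\mathbb Eu_k^{\otimes2}\preceq2\operatorname{Var}(S)+2\mathcal R_k$. □

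### 3.2 Optimal Estimation

Let $n\ge12$ and fix a scale $B>0$. In each training fold, set aside $T=\lfloor n/12\rfloor$ disjoint pairs of units. Compute any pilot estimate $\tilde\theta$ from the rest of that fold. A pair gives a regression example with input $x=(x^1,\dots,x^M)$ and response $y\in\mathbb B$:

$$x^j=\frac{g_j(W)-g_j(W')}B,\qquad y=\Pi_1\Big(\frac{\nabla l_{\tilde\theta}(X,Y)-\nabla l_{\tilde\theta}(X',Y')}{B}\Big).$$

Let $\mathcal E$ be the largest value, over the three folds, of $\mathbb E|By-(S-S')|^2$. It accounts for both pilot error and truncation. It is zero in mean estimation when $|Y-Y'|\le B$ almost surely.

The learner works in stages. It keeps a predictor $f$ and a positive definite matrix $\Gamma$, which limits how far the next stage can move $f$ in each direction. Within a stage, an online forecaster predicts the current residual. A matrix $Z_t$ then damps the forecast in directions where enough has already been gained. This damping keeps the cost of a stage free of $\log n$.

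---

**Algorithm 1** One stage at level $\epsilon\in(0,1]$

**Require:** a state $(f,\Gamma)$ and fresh examples $(x_t,y_t)$, $t=1-m,\dots,m$.

Set $\rho=2/\sqrt\epsilon$, $K_1=0$, and $A_{j,0}=0$ for $0\le j\le M$. For $1\le j\le M$ define

$$e_t=\Gamma^{-1/2}(y_t-f(x_t)),\qquad \mathcal K_t=\Gamma^{-1/2}(\mathbb B-f(x_t)),$$

$$z_{jt}=\big(\epsilon^{-1/2}x_t^j,\ \Gamma^{-1/2}f(x_t)\big)\in\mathbb R^{2d},\qquad V_{jt}=mI+\sum_{i=1-m}^tz_{ji}^{\otimes2}.$$

For $t=1,\dots,m$:

1. Put $Z_t=I-K_t$ and $a_{0t}=0$. For $j\ge1$ put $b_{jt}=A_{j,t-1}V_{jt}^{-1}z_{jt}$ and $a_{jt}=\Pi_\rho(Z_tb_{jt})$.
2. Form probabilities $\pi_{jt}\propto\exp\big(\sum_{i=1}^{t-1}\ell_{ji}/(8\rho^2)\big)$ on $\{0,\dots,M\}$.
3. Without using $y_t$, choose $\hat e_t\in\mathcal K_t$ such that
$$\Big\langle e-\hat e_t,\ \sum_j\pi_{jt}a_{jt}+\tfrac1mA_{0,t-1}Z_t^\top\hat e_t\Big\rangle\le0\quad\text{for all }e\in\mathcal K_t.\tag{4}$$
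4. Put $\delta_t=Z_t^\top\hat e_t$, $\xi_t=e_t-\hat e_t$ and $\ell_{jt}=|\xi_t|^2-|\xi_t-a_{jt}|^2$. Update
$$A_{0,t}=A_{0,t-1}+\xi_t\delta_t^\top,\qquad A_{j,t}=A_{j,t-1}+Z_t^\top\xi_tz_{jt}^\top\quad(j\ge1),$$
$$K_{t+1}=K_t+\tfrac1m(\hat e_t\delta_t^\top-K_t).$$

Let $\hat e_t(x)$ and $\delta_t(x)$ be the values that round $t$ would produce if $x_t$ were replaced by $x$. With sums over $1\le t\le m$, put

$$\bar\delta(x)=\frac1m\sum_t\delta_t(x),\qquad J=\frac1m\sum_t\hat e_t\delta_t^\top,\qquad F=J+J^\top.$$

**Return** $f_+=f+\Gamma^{1/2}\bar\delta$ and $\Gamma_+=\Gamma^{1/2}(16F+\tfrac14I)\Gamma^{1/2}+8\epsilon I$.

---

Inequality (4) has a solution by Brouwer's theorem, applied to the map that adds the second argument of the inner product to $\hat e_t$ and projects onto $\mathcal K_t$. The solution set is compact, and we take its lexicographically smallest point, which is a measurable choice.

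Start from $(f,\Gamma)=(0,I)$. Run stages $i=0,1,\dots$ with

$$\epsilon_i=(1-1/2000)^i,\qquad m_i=\Big\lceil C_0\,\frac{\log M+\min(d,1/\epsilon_i)}{\epsilon_i}\Big\rceil,\tag{5}$$

where $C_0$ is a large absolute constant. Stop when the $T$ examples cannot supply the next stage, and call the current predictor $\hat f$. In (2), use the kernel $\frac B2(\hat f(x)-\hat f(-x))$, where $x$ is the input formed from the pair $(w,w')$.

**Proposition 2.** *Suppose $\mathbb E|g_j(W)-g_j(W')|^2\le B^2$ for all $j$. For every $n\ge12$, $N\ge1$ and $d\ge1$, this construction has $\mathbb EG_n=0$. Simultaneously for all $j\le M$ and all $\Lambda\in\mathbb R^{d\times d}$,*

$$n\operatorname{Var}(G_n)\preceq\Omega(\Lambda g_j)+C\gamma\big\{B^2\psi_n\,(I+\Lambda\Lambda^\top)+\mathcal E\,I\big\}.\tag{6}$$

*In particular, in mean estimation with $|Y-Y'|\le B$, the estimator $\hat\theta$ is unbiased and*

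$$n\operatorname{Var}(\hat\theta)\preceq\Omega(g_j)+C\gamma B^2\psi_nI\qquad\text{for every }j.\tag{7}$$

Taking $\Lambda=0$ compares with the use of real data only. Other choices of $\Lambda$ cover scalar and matrix tuning of any candidate. If $g^*$ is a candidate, (7) holds with $\Omega(g)$ on the right for every square-integrable $g$.

**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge n$ and $n\psi_n\ge C$. Then there are a finite space of values of $W$ and candidates $g_1,\dots,g_M$ with $|g_j(w)-g_j(w')|\le B$, such that every estimator $\hat\theta$ of $\theta^*=\mathbb EY$ satisfies*

$$n\,\mathbb E\big(v^\top(\hat\theta-\theta^*)\big)^2\ge v^\top\Omega(g_j)v+cB^2\psi_n$$

*for some distribution with $|Y-Y'|\le B$, some $j$ and some unit vector $v$.*

Since $1/2\le\gamma\le1$ when $N\ge n$, the minimax remainder is of order exactly $B^2\psi_n$ in this range. Both proofs follow the references.

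**Remark 1.** For a nonquadratic loss, (6) controls the estimating equation and hence the leading term of $\hat\theta$. Suppose the Hessian is continuous in $\theta$, with $\mu I\preceq\nabla^2l_\theta\preceq LI$ for some $\mu>0$, and suppose $|S-S'|\le B$. Take the empirical risk minimizer as pilot. Strong convexity gives

$$\mathcal E\le4L^2\,\mathbb E|\tilde\theta-\theta^*|^2=O\big(B^2L^2/(\mu^2n)\big).$$

Also $\hat\theta-\theta^*=-\hat H^{-1}G_n$, where $\hat H$ is the empirical Hessian averaged between $\theta^*$ and $\hat\theta$. For a fixed distribution and loss, $G_n=O_P(n^{-1/2})$ by (6), so $\hat H\to H$ in probability. Hence $\hat\theta-\theta^*=-H^{-1}G_n+o_P(n^{-1/2})$. Multiplying (6) by $H^{-1}$ on both sides preserves the order, so the learner never needs to estimate $H$.

## 4 Examples

The examples below are analytical. We report no numerical experiments.

**Selection is not enough.** Let $S=W=(W_1,W_2)$ consist of independent random signs, with $g_1=(W_1,0)$ and $g_2=(0,W_2)$. Every matrix multiple of $g_1$ loses at least $\gamma$ to $g_2$ in the second coordinate, and the reverse holds in the first. Every convex combination loses at least $\gamma/4$ to one of the two. The remainder in (7) is $O(1/n)$.

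**A/B tests with many metrics.** Suppose the metric vector has norm at most one and treatment is assigned by a fair coin. Then $B=4$ is valid for the outcomes. For $M$ candidates on this scale, a single unbiased estimate matches the best candidate for each unit-norm combination of metrics. Its normalized excess variance is $O(\log M/n+n^{-1/2})$, however many metrics there are. By Proposition 3, the term $n^{-1/2}$ cannot be improved for general bounded vector means when $d\ge\sqrt n$, even with $M=2$.

**Misspecified networks.** Let $\{g_\phi:\phi\in[-1,1]^P\}$ satisfy the moment condition of Proposition 2, with $\mathbb E|g_\phi-g_{\phi'}|^2\le L^2B^2\|\phi-\phi'\|_\infty^2$ for some $L\ge1$. Consider bounded mean estimation. Rounding $\phi$ to a grid of mesh $1/(nL)$ changes $\Omega(g_\phi)$ by $O(\gamma B^2/n)$ in operator norm. So (7) holds against every network in the family, with $\log M=O(P\log(nL))$. This is a statistical guarantee only, since the algorithm enumerates the candidates.

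## 5 Related Work

**PPI variants.** The optimal correction goes back to Robins et al. [1994] and matrix tuning to Chen and Chen [2000]. In prediction powered inference [Angelopoulos et al., 2023], the closest results are those of Shankar and Fiterau [2024], Ji et al. [2025], Xu et al. [2025] and Shan et al. [2025]. Their covariance guarantees are asymptotic. Shan et al. attain the Loewner optimum over matrix combinations of several predictions. That comparator is larger than ours, but the number of predictions and the dimension are fixed. Chernozhukov et al. [2026] obtain asymptotic variance optimality within a misspecified class for a scalar target. Mani et al. [2025] compute the finite-sample cost of tuning one prediction for a scalar mean. We know of no earlier finite-sample minimax rate for comparison in the Loewner order.

**Aggregation and control variates.** The rate $\log M/n$ is classical for scalar model selection aggregation [Tsybakov, 2003]. The shape $\min(d/n,n^{-1/2})$ is familiar from norm-constrained linear regression [Shamir, 2015]. Our lower bound shows that a Loewner comparison with two candidates already contains such a regression problem. It uses the weighted van Trees method of Gill and Levit [1995]. Rotating three folds to remove correlations is an idea of Avramidis and Wilson [1993].

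**Online forecasting.** Step 3 of Algorithm 1 is defensive forecasting [Vovk et al., 2005]; see Farina and Perdomo [2026] for recent vector-valued versions. Chernov and Vovk [2009] compete with finitely many experts under their own losses, and Gopalan et al. [2022] derive guarantees for many losses from residual tests. The vectors $b_{jt}$ are the ridge forecasts of Vovk [2001] and Azoury and Warmuth [2001]. Bounding leverages by exchangeability follows Forster and Warmuth [2002], and the update of $K_t$ is a leaky least-mean-squares recursion. The new ingredient is the staged change of metric, with the potential (10), which avoids the usual $d\log n$ cost of online regression.

## 6 Conclusion

Loewner optimality can be kept when the ideal correction is out of reach. Against $M$ arbitrary candidates its minimax price is of order $(\log M+\min(d,\sqrt n))/n$, capped at one. Our constants are large and have not been optimized. The lower bound requires $N\ge n$ and $n\psi_n$ above an absolute constant. Practical constants and confidence sets for the estimator are left open.

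## Proof of Proposition 2

Condition on the pilot. The examples are then i.i.d., with $|y|\le1$ and $\mathbb E|x^j|^2\le1$. Call a state $(f,\Gamma)$ *$\epsilon$-admissible* if $\Gamma\succ0$ and

$$(y-f(x))^{\otimes2}\preceq\Gamma/\epsilon\qquad\text{for all }x\text{ and all }y\in\mathbb B.$$

The initial state is $1$-admissible, and admissibility persists when $\epsilon$ decreases.

The next three lemmas concern one stage, started from a fixed $\epsilon$-admissible state. Put

$$d_\epsilon=\min(d,1/\epsilon),\qquad \sigma^2=\frac{\log M+d_\epsilon}{m\epsilon}\le\frac1{C_0}.$$

We take $C_0\ge4$, so $m\epsilon\ge4$. Admissibility bounds $|e_t|$, $|\hat e_t(x)|$ and $|\Gamma^{-1/2}f(x)|$ by $\epsilon^{-1/2}$, and hence $|\xi_t|\le\rho$. Write $\operatorname{avg}$ for the average over $t=1,\dots,m$, and put $\bar K=\operatorname{avg}K_t$ and $D=\operatorname{avg}\delta_t^{\otimes2}$.

**Lemma 1 (damping).** *Every $Z_t$ has operator norm at most one, and*

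$$\bar K^\top\bar K\preceq\operatorname{avg}K_t^\top K_t\preceq F\preceq8I,\qquad JJ^\top\preceq2F,\qquad D\preceq\tfrac23F.\tag{8}$$

*Moreover $\operatorname{tr}D\le6d_\epsilon$, and $(f_+,\Gamma_+)$ is $\epsilon$-admissible.*

*Proof.* The update can be written as

$$Z_{t+1}=\big((1-\tfrac1m)I-\tfrac1m\hat e_t^{\otimes2}\big)Z_t+\tfrac1mI.$$

The matrix in parentheses has norm at most $1-1/m$, so $\|Z_t\|\le1$ by induction.

Whenever $\|I-K\|\le1$, both $K^\top K$ and $KK^\top$ are at most $K+K^\top$. Summing the updates gives $J=K_{m+1}+\bar K$. Hence $F\succeq\bar K+\bar K^\top\succeq\operatorname{avg}K_t^\top K_t\succeq\bar K^\top\bar K$. Also $\|I-J/2\|\le1$, which gives $JJ^\top\preceq2F$ and $F\preceq8I$.

Fix a vector $w$ and put $k_t=K_tw$. Then $w^\top\hat e_t=\delta_t^\top w+k_t^\top\hat e_t$ and $\hat e_t\delta_t^\top w=m(k_{t+1}-k_t)+k_t$. Therefore

$$w^\top Jw=w^\top Dw+\operatorname{avg}|k_t|^2+\tfrac12|k_{m+1}|^2-\tfrac12\sum_t|k_{t+1}-k_t|^2.$$

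The subtracted term is at most $\frac1{m\epsilon}w^\top Dw+\frac1m\operatorname{avg}|k_t|^2$. So $w^\top Jw\ge\frac34w^\top Dw$, which completes (8). The trace bound follows from $D\preceq6I$ and $|\delta_t|^2\le1/\epsilon$.

Finally, $\bar p(x)=f(x)+\Gamma^{1/2}\operatorname{avg}\hat e_t(x)$ lies in $\mathbb B$, and

$$y-f_+(x)=y-\bar p(x)+\Gamma^{1/2}\operatorname{avg}K_t^\top\hat e_t(x).$$

For any $v$ and $w=\Gamma^{1/2}v$, this gives $(v^\top(y-f_+(x)))^2\le8|v|^2+2w^\top Fw/\epsilon\le v^\top\Gamma_+v/\epsilon$. □

**Lemma 2 (forecast errors).** *Put $\mathcal L=8\log(M+1)+6d_\epsilon$ and $h_{jt}=z_{jt}^\top V_{jt}^{-1}z_{jt}$. On every sample path and for every $j\ge1$,*

$$\frac{\|A_{0,m}\|_{\rm F}^2}m\le\rho^2\mathcal L,\qquad \|A_{j,m}V_{jm}^{-1/2}\|_{\rm F}^2\le\rho^2\Big(\mathcal L+\sum_{t=1}^mh_{jt}\Big),\tag{9}$$

*where $\|\cdot\|_{\rm F}$ is the Frobenius norm.*

*Proof.* The function $u\mapsto\exp(-|u|^2/(8\rho^2))$ is concave on $2\rho\mathbb B$. Its tangent plane at $\xi_t$ gives

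$$\exp\big(\ell_{jt}/(8\rho^2)\big)\le1+2\langle\xi_t,a_{jt}\rangle/(8\rho^2).$$

Consider

$$\Phi_t=8\rho^2\log\sum_{j=0}^M\exp\Big(\sum_{i=1}^t\frac{\ell_{ji}}{8\rho^2}\Big)+\frac{\|A_{0,t}\|_{\rm F}^2}m.$$

By the tangent bound and (4),

$$\Phi_t-\Phi_{t-1}\le2\Big\langle\xi_t,\sum_j\pi_{jt}a_{jt}+\tfrac1mA_{0,t-1}\delta_t\Big\rangle+\frac{\rho^2|\delta_t|^2}m\le\frac{\rho^2|\delta_t|^2}m.$$

Thus $\Phi_m\le\rho^2\mathcal L$. Both terms of $\Phi_m$ are nonnegative, since $\ell_{0t}=0$. This proves the first claim and shows that $\sum_t\ell_{jt}\le\rho^2\mathcal L$.

Put $Q_t=\|A_{j,t}V_{jt}^{-1/2}\|_{\rm F}^2$. The Sherman–Morrison formula gives $V_{j,t-1}^{-1}-V_{jt}^{-1}\succeq(V_{jt}^{-1}z_{jt})^{\otimes2}$. Expanding $Q_t$, we obtain

$$Q_t-Q_{t-1}\le2\langle\xi_t,Z_tb_{jt}\rangle-|b_{jt}|^2+\rho^2h_{jt}\le\ell_{jt}+\rho^2h_{jt}.$$

The last step uses $\|Z_t\|\le1$ and $|\xi_t-a_{jt}|\le|\xi_t-Z_tb_{jt}|$. Summing over $t$ proves the second claim. □

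Now fix $j$, $\Lambda$ and a unit vector $v$. The algorithm depends on none of them. Let $\mathsf P$ denote expectation over a fresh example, with the training data held fixed. For a state $(f,\Gamma)$ define

$$e=\Gamma^{-1/2}(y-f(x)),\qquad \varphi=v^\top(\Lambda x^j-f(x)),\qquad w=\Gamma^{1/2}v,\qquad U=\mathsf P\varphi^2,\qquad \mathbf c=\mathsf P[e\varphi].$$

The excess risk in direction $v$ is

$$R=\mathsf P(v^\top(y-f))^2-\mathsf P(v^\top(y-\Lambda x^j))^2=2w^\top\mathbf c-U.$$

With $\kappa_1=10^{-4}$ and $\kappa_2=1/200$, define the potential

$$\Psi=R+\kappa_1(U+|\mathbf c|^2)+\kappa_2|w|^2.\tag{10}$$

A subscript $+$ denotes the same quantities for $(f_+,\Gamma_+)$.

**Lemma 3 (contraction).** *Let $s=10^{-3}$. If $C_0$ is a large enough absolute constant, then*

$$\mathbb E\Psi_+\le(1-s)\Psi+\epsilon(1+|\Lambda^\top v|^2).$$

*Proof.* **Step 1: from the sample to the population.** Put $\nu=U+|w|^2+\epsilon|\Lambda^\top v|^2$ and define

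$$\Delta_1=\mathsf P[e\,\bar\delta^\top w]-Jw,\qquad \Delta_2=\mathbf c-\bar K^\top\mathbf c-\mathsf P[\bar\delta\varphi],\qquad \Delta_3=\big\|\operatorname{avg}\mathsf P[\delta_t(x)^{\otimes2}]-D\big\|_{\rm F}.$$

We claim that

$$\mathbb E|\Delta_1|^2+\mathbb E|\Delta_2|^2=O(\sigma^2\nu),\qquad \mathbb E\Delta_3^2=O(\sigma^2).\tag{11}$$

The matrix $Z_t$ and the functions $\hat e_t(\cdot)$, $\delta_t(\cdot)$ are determined before example $t$. So $\Delta_3$ is the norm of an average of martingale differences, and

$$\mathbb E\Delta_3^2\le m^{-1}\mathbb E\operatorname{avg}|\delta_t|^4\le6d_\epsilon/(m\epsilon).$$

Next,

$$\Delta_1=\operatorname{avg}\big\{\mathsf P[e\,\delta_t(x)^\top w]-e_t\delta_t^\top w\big\}+A_{0,m}w/m.$$

The martingale part has second moment at most $\mathbb E[w^\top Dw]/(m\epsilon)\le6\sigma^2|w|^2$. The other part has squared norm $O(\sigma^2|w|^2)$ by (9).

For $\Delta_2$, put $\omega=(\sqrt\epsilon\Lambda^\top v,-w)$, so that $\varphi(x_t)=\omega^\top z_{jt}$. We have

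$$\Delta_2=\operatorname{avg}\mathsf P\big[Z_t^\top(e-\hat e_t(x))\varphi\big].$$

This differs from $A_{j,m}\omega/m$ by a martingale average with second moment at most $\rho^2U/m\le4\sigma^2U$. Put

$$\mathcal V=\omega^\top V_{jm}\omega=m|\omega|^2+\sum_{i=1-m}^m\varphi(x_i)^2,$$

so that $\mathbb E\mathcal V\le2m\nu$. By (9), $|A_{j,m}\omega|^2\le\rho^2(\mathcal L+\sum_th_{jt})\mathcal V$. We bound $\mathbb E[\mathcal V\sum_th_{jt}]$ in two ways.

- The variable $\mathcal V$ is symmetric in the $2m$ examples. The leverages of the first $m+t$ examples with respect to $V_{jt}$ sum to at most $2d$. Exchangeability gives $\mathbb E[\mathcal Vh_{jt}]\le2d\,\mathbb E\mathcal V/(m+t)$, and the total is at most $4dm\nu$.
- We have $h_{jt}\le\min(1,|z_{jt}|^2/m)$ and $\mathbb E|z_{jt}|^2\le2/\epsilon$. Use the bound $1$ on the term $\varphi(x_t)^2$ of $\mathcal V$. Use the bound $|z_{jt}|^2/m$ and independence on the other terms. The total is at most $mU+4m\nu/\epsilon\le5m\nu/\epsilon$.

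Hence $\mathbb E|A_{j,m}\omega/m|^2\le\rho^2(2\mathcal L+5d_\epsilon)\nu/m=O(\sigma^2\nu)$, which proves (11).

Below, "err" denotes a combination, with nonnegative absolute coefficients, of

$$|w||\Delta_1|,\quad |w||\Delta_2|,\quad |\Delta_1|^2,\quad |\Delta_2|^2,\quad \Delta_3|w|^2,\quad \Delta_3^2|w|^2.$$

By (11), $\mathbb E\,\mathrm{err}=O(\sigma\nu)$.

**Step 2: the new state.** Put $\chi=w^\top Fw\ge0$ and $\bar D=\mathsf P\bar\delta^{\otimes2}$. By convexity and (8), $\bar D\preceq\frac23F+\Delta_3I$. Since $\varphi_+=\varphi-\bar\delta^\top w$,

$$R_+=R-2w^\top(Jw+\Delta_1)+w^\top\bar Dw\le R-\chi/3+\mathrm{err},\tag{12}$$

$$U_+\le2U+2\chi+\mathrm{err},\qquad |w_+|^2=16\chi+|w|^2/4+8\epsilon.\tag{13}$$

Let $\Theta=16F+I/4$. Since $\Gamma_+\succeq\Gamma^{1/2}\Theta\Gamma^{1/2}$,

$$|\mathbf c_+|\le\big|\Theta^{-1/2}\mathsf P[(e-\bar\delta)\varphi_+]\big|=\big|\Theta^{-1/2}\big(\bar K^\top\mathbf c-Jw+\bar Dw+(\Delta_2-\Delta_1)\big)\big|.$$

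By (8), $|\Theta^{-1/2}\bar K^\top\mathbf c|^2\le|\mathbf c|^2/16$ and $|\Theta^{-1/2}Jw|^2\le|w|^2/8$. Since $\bar D\preceq(\frac1{24}+4\Delta_3)\Theta$,

$$|\Theta^{-1/2}\bar Dw|^2\le(\tfrac1{24}+4\Delta_3)\,w^\top\bar Dw\le(\tfrac1{24}+4\Delta_3)(6+\Delta_3)|w|^2=|w|^2/4+\mathrm{err}.$$

Also $\Theta^{-1}\preceq4I$. Cauchy–Schwarz over the four terms gives

$$|\mathbf c_+|^2\le|\mathbf c|^2/4+2|w|^2+\mathrm{err}.\tag{14}$$

**Step 3: the gain is a fixed share of the excess risk.** By the definition of $\Delta_2$,

$$w^\top\mathbf c=\mathsf P[(\bar\delta^\top w)\varphi]+(\bar Kw)^\top\mathbf c+w^\top\Delta_2.$$

Apply $2s\,ab\le a^2/12+12s^2b^2$ to the first two terms. Since $|\bar Kw|^2\le\chi$ and $w^\top\bar Dw\le\chi+\mathrm{err}$,

$$s(R+U)=2s\,w^\top\mathbf c\le\chi/6+12s^2(U+|\mathbf c|^2)+\mathrm{err}.\tag{15}$$

Insert (12)–(14) into (10). The coefficient of $\chi$ is $-\frac13+2\kappa_1+16\kappa_2\le-\frac16$. Using (15),

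$$\Psi_+\le(1-s)R+(12s^2+2\kappa_1-s)U+(12s^2+\tfrac{\kappa_1}4)|\mathbf c|^2+(2\kappa_1+\tfrac{\kappa_2}4)|w|^2+8\kappa_2\epsilon+\mathrm{err}.$$

The coefficients of $U$, $|\mathbf c|^2$ and $|w|^2$ are at most $0$, $\kappa_1/2$ and $\kappa_2/2$ respectively. Choose $C_0$ so large that $\mathbb E\,\mathrm{err}\le\kappa_1\nu/4$. Taking expectations proves the lemma. □

**Completing the proof.** Put $\lambda=1+|\Lambda^\top v|^2$. Initially $R\le1$, $|\mathbf c|^2\le U\le|\Lambda^\top v|^2$ and $|w|=1$, so $\Psi_0\le2\lambda$. By Lemma 1, the state entering stage $i$ is $\epsilon_i$-admissible. Since $\epsilon_{i+1}=(1-s/2)\epsilon_i$, Lemma 3 and induction give

$$\mathbb E\Psi_i\le(2/s)\lambda\epsilon_i.$$

Let $i$ be the first stage that cannot be run. Summing the geometric series in (5) gives $T<C(\log M+\min(d,1/\epsilon_i))/\epsilon_i$. Since $T\ge n/24$ and $\epsilon_i\le1$, it follows that $\epsilon_i=O(\psi_n)$. The final predictor therefore satisfies

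$$\mathbb E[R+\kappa_1U]=O(\lambda\psi_n).\tag{16}$$

Let $y^*=(S-S')/B$. Replacing $y$ by $y^*$ changes $R$ by

$$2\mathsf P[v^\top(y^*-y)\varphi]\le\kappa_1U+\mathsf P|y^*-y|^2/\kappa_1.$$

The pair $(x,y^*)$ has the same law as $(-x,-y^*)$. By convexity, replacing $\hat f$ with its odd part does not increase the risk. Moreover $B^2\,\mathbb E(y^*-\Lambda x^j)^{\otimes2}=2\operatorname{Var}(S-\Lambda g_j)$. Average (16) over the pilot. As $v$ was arbitrary,

$$\mathcal R_k\preceq\operatorname{Var}(S-\Lambda g_j)+C\{B^2\psi_n(I+\Lambda\Lambda^\top)+\mathcal EI\}.$$

We have $\operatorname{Var}(S)\preceq(B^2+\mathcal E)I$. The case $\Lambda=0$ then gives $\operatorname{Var}(S)+\mathcal R\preceq C(B^2+\mathcal E)I$. Proposition 1, identity (1) and $\psi_n\ge1/n$ now yield (6). In bounded mean estimation, $\mathcal E=0$ and $\hat\theta-\theta^*=-G_n$, which gives (7). □

## Proof of Proposition 3

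By rescaling, take $B=3$. Let $1\le k\le n$. Let $\tau\le1/4$ be a small absolute constant, fixed below, and put $\beta^2=\tau^2k/n$.

Let $W$ be uniform on the $2k$ signed coordinate vectors of $\mathbb R^k$. Let $U\in\{-1,1\}$ have conditional mean $\mu+b^\top W$. Give $\mu/\tau$ and the coordinates of $b/\beta$ independent priors with density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This density has variance $1/7$ and Fisher information $10$.

Given the parameters, $U$ has mean $\mu$, and $\operatorname{Var}(U-b^\top W)=1-\mu^2-|b|^2/k$. The prior mean of this variance is

$$v_0=\mathbb E(1-\mu^2)-\beta^2/7.$$

The synthetic units carry no information about $(\mu,b)$. Expectations below include the prior unless stated otherwise.

**Lemma 4.** *There are an absolute constant $C_1$ and a constant $C_\tau$ depending only on $\tau$ such that the following holds with $\zeta=C_1\tau^2\beta^2+C_\tau/n$. Every estimator $\hat\mu$ satisfies*

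$$n\,\mathbb E(\hat\mu-\mu)^2\ge v_0+\beta^2/10-\zeta.$$

*Every estimator that may also use $b$ satisfies $n\,\mathbb E(\hat\mu-\mu)^2\ge v_0-\zeta$.*

*Proof.* Take $\alpha=\beta^2/10$ in the first case and $\alpha=0$ in the second. Put $\mathbf s=\sum_{i\le n}W_i$ and $m_i=\mu+b^\top W_i$. Let $q$ be the joint density of $(\mu,b,U_1,\dots,U_n)$ given the covariates, and define

$$\mathcal D=\frac{\partial_\mu\{(1-\mu^2)q\}-\alpha\,\mathbf s^\top\nabla_bq}{q}.$$

The priors vanish at their endpoints, so integration by parts gives $\mathbb E[(\hat\mu-\mu)\mathcal D]=\mathbb E(1-\mu^2)$. Hence

$$n\,\mathbb E(\hat\mu-\mu)^2\ge2\,\mathbb E(1-\mu^2)-\mathbb E\mathcal D^2/n.\tag{17}$$

Writing $\pi_0$ and $\pi_1$ for the prior densities of $\mu$ and $b$,

$$\mathcal D=\sum_i\frac{U_i-m_i}{1-m_i^2}\,(1-\mu^2-\alpha\,\mathbf s^\top W_i)+\frac{((1-\mu^2)\pi_0)'}{\pi_0}-\alpha\,\mathbf s^\top\nabla\log\pi_1.$$

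The three terms are orthogonal. The second has second moment at most some $C_\tau$. The third has second moment $10n\alpha^2/\beta^2=n\alpha$.

Given $W_i$ and the parameters, $\mathbf s^\top W_i$ has mean $1$ and variance $(n-1)/k$. Put $\vartheta(x)=1/(1-x^2)$. The second moment of the first term, divided by $n$, is

$$\mathbb E\Big[\vartheta(m_1)\Big\{(1-\mu^2)^2-2\alpha(1-\mu^2)+\alpha^2\Big(1+\frac{n-1}k\Big)\Big\}\Big].$$

We have $|m_1|\le2\tau$, and $\vartheta''/2=1+O(\tau^2)$ on that range. Jensen's inequality and Taylor's theorem give

$$\vartheta(\mu)\le\mathbb E[\vartheta(m_1)\mid\mu]\le\vartheta(\mu)+(1+O(\tau^2))\beta^2/7.$$

Also $\alpha^2(1+(n-1)/k)=O(\tau^2\beta^2)$. Altogether,

$$\mathbb E\mathcal D^2/n\le\mathbb E(1-\mu^2)+\beta^2/7-\alpha+\zeta.$$

Substituting in (17) proves both claims. □

We now give two choices of outcome and candidates. In each, vectors are padded with zeros to dimension $d$, and candidates are repeated to reach $M$. All outcome and candidate ranges have diameter at most $3$.

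Suppose an estimator and a number $\varrho\ge0$ satisfy

$$n\,\mathbb E\big[(\hat\theta-\theta^*)^{\otimes2}\mid\mu,b\big]\preceq\Omega(g_j)+\varrho I\qquad\text{for all }j,\mu,b.\tag{18}$$

Recall that $1-\gamma\le1/2$.

**Many candidates.** Suppose $10^k\le M$. Take $Y=U$ and the candidates $-\tilde b^\top W$, where each coordinate of $\tilde b$ ranges over the midpoints of ten equal subintervals of $[-\beta,\beta]$. By (1), the candidate nearest to $b$ has

$$\Omega_{11}\le\operatorname{Var}(U-b^\top W)+|b|^2/(2k)+\beta^2/100.$$

Average (18) over the prior and apply Lemma 4. This gives

$$\varrho\ge\beta^2\big(\tfrac1{10}-\tfrac1{14}-\tfrac1{100}\big)-\zeta\ge\beta^2/60-\zeta.\tag{19}$$

**Two candidates.** Suppose $k\le\min(d-1,\sqrt n)$, so that $|b|^2\le k\beta^2\le1$. Take

$$Y=(U,W),\qquad g_1=0,\qquad g_2=-(0,W).$$

Then $\theta^*=(\mu,0)$. Write $(\hat\mu,\hat u)$ for the corresponding blocks of $\hat\theta$. Apply (18) to $g_1$ in direction $(1,-b)$ and to $g_2$ in direction $(0,b)$. Averaging over the prior gives

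$$n\,\mathbb E(\hat\mu-b^\top\hat u-\mu)^2\le v_0+2\varrho,\qquad n\,\mathbb E(b^\top\hat u)^2\le\beta^2/14+\varrho.$$

Let $\mu_b=\mathbb E[\mu\mid\text{data},b]$. Its normalized risk $n\,\mathbb E(\mu_b-\mu)^2$ is at least $v_0-\zeta$ by Lemma 4. It is at most $v_0$, by comparison with the sample mean of $U-b^\top W$. Orthogonality of conditional expectation and Lemma 4 therefore give

$$n\,\mathbb E(\hat\mu-b^\top\hat u-\mu_b)^2\le2\varrho+\zeta,\qquad n\,\mathbb E(\hat\mu-\mu_b)^2\ge\beta^2/10-\zeta.$$

Apply $(x+y)^2\le\frac76x^2+7y^2$ with $x=b^\top\hat u$ and $y=\hat\mu-b^\top\hat u-\mu_b$. We obtain

$$\beta^2/10-\zeta\le\tfrac76(\beta^2/14+\varrho)+7(2\varrho+\zeta),$$

and hence

$$16\varrho\ge\beta^2/60-8\zeta.\tag{20}$$

**Combining the two cases.** Inequality (19) also implies (20). Fix $\tau$ so that $8C_1\tau^2\le1/120$. Once $k$ exceeds an absolute constant, (20) gives $16\varrho\ge\tau^2k/(240n)$.

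The first construction allows $k=\min(n,\lfloor\log_{10}M\rfloor)$, and the second allows $k=\lfloor\min(d,\sqrt n)\rfloor-1$. The larger of these is at least $n\psi_n/5-2$. When $n\psi_n$ exceeds an absolute constant, the corresponding construction thus forces $\varrho$ to be at least an absolute multiple of $\psi_n$. So (18) fails for $\varrho=cB^2\psi_n$ when $c$ is small enough, which is the claim. □
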